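\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tsigma}{\tilde{\sigma}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Descent for Robustness: A Short Convergence Proof\\ for Fault-Tolerant Asynchronous ML}
\author{Claude}
\date{Autonomous unpublished manuscript}

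\begin{document}
\maketitle

\begin{abstract}
Dahan and Levy showed that weighted robust aggregation, combined with double momentum, gives a dimension-free $O(1/\sqrt T)$ rate for asynchronous stochastic convex optimization with Byzantine workers. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The idea is to analyze the server's averaging step as a Frank--Wolfe step. A one-step potential inequality then replaces the online-to-batch conversion and the self-bounding argument that follows it. Noise and staleness are handled by a single estimate, valid for every set of honest workers. The proof also removes the upper limit on the learning rate, and reduces the term involving the gradient at the optimum from order $1/T$ to order $1/T^2$.
\end{abstract}

\section{Introduction}

Distributed machine learning (ML) systems must cope with workers that are slow and with workers that are wrong. Asynchronous training addresses the first problem by letting the server act on each message as it arrives. Byzantine-robust training addresses the second by aggregating messages in a way that limits the influence of a corrupted minority. The two are hard to combine, because stale honest messages disagree with each other and a corrupted message can hide in this disagreement.

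\citet{weight} resolved this difficulty for smooth convex objectives. Their server keeps the latest momentum of each worker, weights it by the number of messages that worker has delivered, and passes a robust aggregate to the $\mu^2$-SGD method \citep{mu2}. Their main result (Theorem~4.2 there) states that, with learning rate $\eta=1/(4LT)$, the expected excess loss after $T$ iterations is
\begin{equation}\label{eq:target}
O\left(\frac{G^*D+LD^2\mu_{\max}\sqrt{1+c_\lambda}}{T}+\frac{D\tsigma\sqrt{1+c_\lambda m}}{\sqrt T}\right).
\end{equation}
Here $m$ counts the workers, $c_\lambda$ measures the aggregator's error, $\mu_{\max}$ measures delay, and $G^*$ is the gradient norm at the optimum. All quantities are defined below.

The algorithm maintains iterates $\bw_t$ and their weighted averages $\bx_t$. The original proof starts from the Anytime online-to-batch theorem \citep{cutkosky}, which pairs $\nabla f(\bx_t)$ with $\bw_t$. The projection step, however, controls the pairing with $\bw_{t+1}$. Bridging this difference takes Young's inequality, a bound on gradient differences by excess losses, a summation by parts, and a lemma that solves an implicit inequality in all $T$ excess losses. This is also where the restriction on $\eta$ and the term $G^*D/T$ arise.

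\textbf{Contributions.} We show that none of these steps is needed.
\begin{itemize}
\item \textbf{One-step descent.} Expanding $f(\bx_{t+1})$ around $\bx_t$ pairs $\nabla f(\bx_t)$ with $\bw_{t+1}$ from the start. The resulting inequality telescopes (Lemma~\ref{lem:descent}).
\item \textbf{One error estimate.} We measure every honest message against the same vector, $\nabla f(\bx_t)$. One estimate then covers both individual and collective errors, and no comparison between pairs of workers is required (Lemma~\ref{lem:error}).
\item \textbf{A stronger guarantee.} We obtain an explicit bound for every $\eta>0$. It gives \eqref{eq:target} for all $\eta\ge 1/(4LT)$, with $G^*D/T^2$ in place of $G^*D/T$ (Theorem~\ref{thm:main}).
\end{itemize}

\paragraph{Related Work.}
The algorithm, the weighted robustness framework and the rate \eqref{eq:target} are due to \citet{weight}, and theirs is the only earlier proof of this result that we know. The underlying $\mu^2$-SGD method combines Anytime averaging \citep{cutkosky} with corrected momentum \citep{storm}. Its single-worker guarantee also limits $\eta$ to $O(1/(LT))$ \citep{mu2}. So do the recent convex guarantees of \citet{order} for an asynchronous variant without Byzantine workers. \citet{throttle} study a different asynchronous Byzantine method for non-convex objectives. They allow any fraction of Byzantine messages, and their bound contains non-vanishing terms.

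Our tools are classical. The descent inequality is the one used for the method of \citet{fw}; see \citet{jaggi} for its version with inexact linear minimization. \citet{zhang} combined Frank--Wolfe steps with corrected momentum for a single worker. The closest precedent for Lemma~\ref{lem:descent} is the game-theoretic analysis of first-order methods with exact gradients \citep{wa,wal}. There, Frank--Wolfe and a heavy-ball form of averaged gradient descent both arise from a player who moves after seeing the current gradient, and both have $O(1/T)$ rates.

The statistical half of our proof condenses existing ideas. The martingale representation of the momentum error comes from \citet{mu2,weight}, and the slow drift of the averages from \citet{aviv}. Stating robustness for deterministic inputs follows \citet{allouah}. We prove all these facts in the form needed, and use no result of the cited papers as a black box.

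\section{Setting}\label{sec:setting}

We work in the model of \citet{weight}. The objective $f(\bx)=\E_{\bz\sim\D}f(\bx;\bz)$ is convex on a compact convex set $\K\subseteq\real^d$. Fix a minimizer $\bx^*\in\K$ and let $G^*:=\|\nabla f(\bx^*)\|$. The gradient noise $\xi(\bx;\bz):=\nabla f(\bx;\bz)-\nabla f(\bx)$ has mean zero for every $\bx\in\K$.

\textbf{Asynchronous Byzantine Training.} A server communicates with $m$ workers. At each iteration $t\in[T]$, one worker delivers a message and receives a new query point. Honest workers follow the protocol. The others may send arbitrary vectors, chosen jointly and with knowledge of everything generated so far.

\textbf{Notation.} Norms are Euclidean, and $\Pi_\K$ is the projection onto $\K$. Let $t^{(i)}_1<t^{(i)}_2<\cdots$ be the arrival times of worker $i$, and put $t^{(i)}_0:=0$. Let $s^{(i)}_t$ count its arrivals up to and including iteration $t$. If $k=s^{(i)}_t\ge1$, we write $\bd^{(i)}_t$ for its latest message and $\tau^{(i)}_t:=t-t^{(i)}_{k-1}$ for its delay. Workers that have not yet arrived have weight zero, and are omitted from all aggregates, sums and maxima. Set
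\[
\tau_t^{\max}:=\max_i\tau^{(i)}_t,\qquad \mu_{\max}:=\frac1T\sum_{t=1}^T\tau_t^{\max}\ \ge 1 .
\]

\paragraph{Assumptions.} For all $\bx,\by\in\K$, all $\bz$ in the support of $\D$, and all $i,t$:
\begin{align}
&\textbf{Bounded Diameter:} && \|\bx-\by\|\le D, \label{eq:diam}\\
&\textbf{Bounded Variance:} && \E\|\xi(\bx;\bz)\|^2\le\sigma^2, \label{eq:var}\\
&\textbf{Smoothness:} && \|\nabla f(\bx;\bz)-\nabla f(\by;\bz)\|\le L\|\bx-\by\|, \label{eq:smooth}\\
&\textbf{Bounded Smoothness Variance:} && \E\|\xi(\bx;\bz)-\xi(\by;\bz)\|^2\le\sigma_L^2\|\bx-\by\|^2, \label{eq:sigmal}\\
&\textbf{Bounded Delay:} && \tau^{(i)}_{\min}\le\tau^{(i)}_t\le K\tau^{(i)}_{\min}. \label{eq:delay}
\end{align}
Here $\tau^{(i)}_{\min}$ is the smallest delay of worker $i$. By \eqref{eq:smooth}, $f$ is $L$-smooth.

\noindent\textbf{Bounded Byzantine Iterations:} for some $\lambda\in[0,1/2)$ and every $t$, at most $\lambda t$ of the first $t$ messages come from Byzantine workers.

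\noindent\textbf{Sample-Arrival Independence:} the arrival schedule is independent of the samples. As in the original analysis, we condition on the schedule throughout. Thus counts and delays are deterministic, and each honest sample has law $\D$ given everything generated before it is drawn.

We abbreviate $\tsigma^2:=2\sigma^2+32D^2K^2\sigma_L^2$.

\section{Weighted Robust Aggregation Rules}

Consider vectors $\bd_i\in\real^d$ with fixed weights $s_i>0$, and a set $\G$ of honest indices that carries at least a $1-\lambda$ fraction of the total weight. Write
\[
p_i:=\frac{s_i}{\sum_{j\in\G}s_j},\qquad \bar\bd_\G:=\sum_{i\in\G}p_i\bd_i,\qquad \hat\bd:=\A_\omega(\{\bd_i,s_i\}_i),
\]
where the rule $\A_\omega$ may use fresh internal randomness.

\begin{definition}[{\citealp[Definition~3.1]{weight}}]\label{def:robust}
The rule $\A_\omega$ is \emph{$(c_\lambda,\lambda)$-weighted robust} if
$\E\|\hat\bd-\bar\bd_\G\|^2\le c_\lambda\sum_{i\in\G}p_i\rho_i^2$
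for every such input whose honest vectors are independent and satisfy $\E\|\bd_i-\bar\bd_\G\|^2\le\rho_i^2$.\footnote{The square on $\|\hat\bd-\bar\bd_\G\|$ is missing from the displayed definition in that paper. The squared form is the one verified and used in its proofs.}
\end{definition}

Honest momenta are dependent, since they interact through the server's model. The following consequence of the definition allows for this, and lets us choose the reference vector.

\begin{lemma}\label{lem:agg}
Let $\A_\omega$ be $(c_\lambda,\lambda)$-weighted robust. For arbitrarily dependent inputs and any random vector $\bg$,
\[
\E\|\hat\bd-\bg\|^2\le 2\,\E\|\bar\bd_\G-\bg\|^2+2c_\lambda\sum_{i\in\G}p_i\,\E\|\bd_i-\bg\|^2 .
\]
\end{lemma}
The proof is in App.~\ref{app:agg}.

\section{Asynchronous Robust Training}

\paragraph{$\mu^2$-SGD.} The method averages twice. The server averages its iterates with weights $\alpha_t=t$, whose sum is $\alpha_{1:t}=t(t+1)/2$. Each honest worker averages its gradients by corrected momentum, using the parameter $1/k$ for its $k$th message.

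To write this out, put $\bx_0:=\bx_1$ and suppress the worker's index. Its $k$th query point is $\by_k:=\bx_{t_{k-1}}$. After receiving this point, it draws a fresh sample $\bz_k$ and computes
\begin{equation}\label{eq:momentum}
\bv_k=\nabla f(\by_k;\bz_k)+\Big(1-\frac1k\Big)\big(\bv_{k-1}-\nabla f(\by_{k-1};\bz_k)\big),
\end{equation}
which is delivered at iteration $t_k$. Here and below, terms whose coefficient vanishes at $k=1$ are omitted in that case.

\subsection{Asynchronous Robust $\mu^2$-SGD}

\begin{algorithm}[ht]
\caption{Asynchronous Robust $\mu^2$-SGD \citep[Algorithm~2]{weight}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eta>0$, $\bx_1\in\K$, horizon $T$, a $(c_\lambda,\lambda)$-weighted robust rule $\A_\omega$.
\State Set $\bw_1=\bx_1$. Each honest worker computes its first message at $\bx_1$.
\For{$t=1,\dots,T$}
\State Receive one message and form $\hat\bd_t=\A_\omega(\{\bd^{(i)}_t,s^{(i)}_t\}_i)$.
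\State Set $\bw_{t+1}=\Pi_\K(\bw_t-\eta t\,\hat\bd_t)$ and $\bx_{t+1}=\frac{1}{\alpha_{1:t+1}}\sum_{j=1}^{t+1}j\,\bw_j$.
\State Return $\bx_t$ to the sender. If honest, it computes its next message by \eqref{eq:momentum}.
\EndFor
\State \textbf{Output:} $\bx_T$.
\end{algorithmic}
\end{algorithm}

Let $\Err_t:=\hat\bd_t-\nabla f(\bx_t)$ and $\Delta_t:=f(\bx_t)-f(\bx^*)$. We first bound the error of the aggregate.

\begin{lemma}\label{lem:error}
Under the assumptions of Section~\ref{sec:setting}, Alg.~\ref{alg:main} satisfies, for every $t\in[T]$,
\[
\E\|\Err_t\|^2\le\frac{8(1+c_\lambda m)\tsigma^2}{t+1}+\frac{16(1+c_\lambda)(LD\tau_t^{\max})^2}{(t+1)^2}.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
A set of honest workers that has delivered $n$ messages has, in its weighted average, noise of second moment at most $\tsigma^2/n$ and a staleness error of at most $2LD\tau_t^{\max}/(t+1)$. Apply this to single workers and to all honest workers in Lemma~\ref{lem:agg}. The full proof is in App.~\ref{app:error}.
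\end{proof}

The optimization argument is the following deterministic inequality.

\begin{lemma}\label{lem:descent}
Let $f$ be convex and $L$-smooth on $\K$, assume \eqref{eq:diam}, and define
\[
\Phi_t:=\alpha_{1:t}\Delta_t+R_t,\qquad R_t:=\frac{1+1/t}{2\eta}\|\bw_t-\bx^*\|^2 .
\]
For every $\eta>0$ and arbitrary vectors $\hat\bd_t$, the server update satisfies
\[
\Phi_{t+1}\le\Phi_t+LD^2+(t+1)D\|\Err_t\| .
\]
\end{lemma}
\begin{proof}[Proof Sketch]
The average moves by $\bx_{t+1}-\bx_t=\frac{2}{t+2}(\bw_{t+1}-\bx_t)$. The Frank--Wolfe method would choose $\bw_{t+1}$ so that $\langle\hat\bd_t,\bw_{t+1}-\bx^*\rangle\le0$. The projection instead bounds this quantity by $(R_t-R_{t+1})/(t+1)$, which is enough. The full proof is in App.~\ref{app:descent}.
\end{proof}

Summing Lemma~\ref{lem:descent} and inserting Lemma~\ref{lem:error} gives the main result (App.~\ref{app:main}).

\begin{theorem}[Guarantee for Every Learning Rate]\label{thm:main}
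Under the assumptions of Section~\ref{sec:setting}, for every $(c_\lambda,\lambda)$-weighted robust rule, every $T\ge1$ and every $\eta>0$, Alg.~\ref{alg:main} satisfies
\[
\E[f(\bx_T)-f(\bx^*)]\le\frac{2D^2}{\eta T^2}+\frac{2G^*D}{T^2}
+\frac{10LD^2\mu_{\max}\sqrt{1+c_\lambda}}{T}
+\frac{6D\tsigma\sqrt{1+c_\lambda m}}{\sqrt T}.
\]
In particular, the rate \eqref{eq:target} holds for every $\eta\ge1/(4LT)$.
\end{theorem}

\begin{remark}[Small Learning Rates]
\citet{weight} write their condition as $\eta\le1/(4LT)$. On that range their proof gives \eqref{eq:target} plus $O(D^2/(\eta T^2))$, and then selects the best $\eta$. Theorem~\ref{thm:main} implies this bound on the whole range. The extra term cannot be dropped for arbitrarily small $\eta$: with one honest, noiseless worker, $\bx_T\to\bx_1$ as $\eta\to0$.
\end{remark}

\begin{remark}[Indexing of the Momentum]
The parameter $1/k$ in \eqref{eq:momentum} is the one analyzed by \citet{weight}. Their pseudocode can also be read as using $1/(k-1)$ for $k\ge2$. Our proof covers that reading with $\tsigma^2$ doubled; see the end of App.~\ref{app:error}.
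\end{remark}

\section*{Conclusions and Future Work}

The convergence of Asynchronous Robust $\mu^2$-SGD follows from the orthogonality of the momentum increments and a Frank--Wolfe descent inequality. Neither needs a small learning rate, because averaging on a bounded domain already keeps the query points stable. In particular, a fixed $\eta$, chosen without knowing $L$ or $T$, contributes only an $O(1/T^2)$ term. Our argument relies on the diameter bound in both halves, and it would be interesting to find an equally short analysis on unbounded domains.

\appendix
\section{Convergence Analysis}

\subsection{Proof of Lemma~\ref{lem:agg}}\label{app:agg}
\begin{proof}
Condition on all the inputs. Constant vectors are independent, so Definition~\ref{def:robust} applies with $\rho_i=\|\bd_i-\bar\bd_\G\|$. Taking expectations,
\[
\E\|\hat\bd-\bar\bd_\G\|^2\le c_\lambda\E\sum_{i\in\G}p_i\|\bd_i-\bar\bd_\G\|^2\le c_\lambda\E\sum_{i\in\G}p_i\|\bd_i-\bg\|^2,
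\]
because the weighted mean minimizes the weighted sum of squared distances. Now use
$\|\hat\bd-\bg\|^2\le2\|\hat\bd-\bar\bd_\G\|^2+2\|\bar\bd_\G-\bg\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}
\begin{proof}
For $0\le r\le t$ we have $\alpha_{1:t}(\bx_t-\bx_r)=\sum_{j=r+1}^t j(\bw_j-\bx_r)$. Each summand has norm at most $tD$, so
\begin{equation}\label{eq:drift}
\|\bx_t-\bx_r\|\le\frac{2D(t-r)}{t+1}.
\end{equation}

\textbf{One message.} Fix an honest worker and let $\varepsilon_k:=\bv_k-\nabla f(\by_k)$. Multiplying \eqref{eq:momentum} by $k$ gives
\begin{equation}\label{eq:increment}
M_k:=k\varepsilon_k-(k-1)\varepsilon_{k-1}
=\xi(\by_k;\bz_k)+(k-1)\big(\xi(\by_k;\bz_k)-\xi(\by_{k-1};\bz_k)\big).
\end{equation}
At arrival times, \eqref{eq:delay} says that every gap $t_j-t_{j-1}$ lies in $[\tau_{\min},K\tau_{\min}]$. Hence, for $k\ge2$, \eqref{eq:drift} yields
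\[
\|\by_k-\by_{k-1}\|\le\frac{2D(t_{k-1}-t_{k-2})}{t_{k-1}+1}\le\frac{2DK\tau_{\min}}{(k-1)\tau_{\min}}=\frac{2DK}{k-1}.
\]
Both query points are determined before $\bz_k$ is drawn. Given everything before that draw, $M_k$ therefore has mean zero. By \eqref{eq:var} and \eqref{eq:sigmal}, its second moment is at most $2\sigma^2+8D^2K^2\sigma_L^2\le\tsigma^2$. Any two distinct increments $M,M'$, of the same or of different honest workers, satisfy $\E\langle M,M'\rangle=0$: condition on everything before the later of their two samples, ordering the initial draws arbitrarily.

\textbf{A set of workers.} Fix $t$ and write $s_i:=s^{(i)}_t$. Let $\G$ be the set of honest workers that have arrived. For nonempty $S\subseteq\G$, put $n_S:=\sum_{i\in S}s_i$ and $\bar\bd_S:=\sum_{i\in S}s_i\bd^{(i)}_t/n_S$. Telescoping \eqref{eq:increment} for each worker,
\[
\bar\bd_S-\nabla f(\bx_t)=\frac1{n_S}\sum_{i\in S}\sum_{k=1}^{s_i}M^{(i)}_k
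+\sum_{i\in S}\frac{s_i}{n_S}\Big(\nabla f\big(\bx_{t-\tau^{(i)}_t}\big)-\nabla f(\bx_t)\Big).
\]
The first term is an average of $n_S$ orthogonal increments. By smoothness and \eqref{eq:drift}, the second has norm at most $b:=2LD\tau_t^{\max}/(t+1)$. Thus
\begin{equation}\label{eq:subset}
\E\|\bar\bd_S-\nabla f(\bx_t)\|^2\le\frac{2\tsigma^2}{n_S}+2b^2 .
\end{equation}

\textbf{Aggregation.} The total weight is $t$ and $n_\G\ge(1-\lambda)t$, so Lemma~\ref{lem:agg} applies with $\bg=\nabla f(\bx_t)$. Using \eqref{eq:subset} for $S=\G$ and for each $S=\{i\}$,
\[
\E\|\Err_t\|^2\le4\Big(\frac{\tsigma^2}{n_\G}+b^2\Big)+4c_\lambda\sum_{i\in\G}\frac{s_i}{n_\G}\Big(\frac{\tsigma^2}{s_i}+b^2\Big)
\le\frac{4(1+c_\lambda m)\tsigma^2}{n_\G}+4(1+c_\lambda)b^2 .
\]
Finally, $n_\G$ is an integer greater than $t/2$, so $n_\G\ge(t+1)/2$.
\end{proof}

\noindent\emph{The other indexing.} Suppose \eqref{eq:momentum} uses $1/(k-1)$ for $k\ge2$. Then $\varepsilon_1$ is unchanged, and for $s\ge2$ we have $s\varepsilon_s=\frac{s}{s-1}\sum_{k=2}^sM'_k$, where $M'_k$ is the right side of \eqref{eq:increment} with coefficient $k-2$ in place of $k-1$. These increments have the same orthogonality and second-moment bound. Since $s^2/(s-1)\le2s$, \eqref{eq:subset} holds with $\tsigma^2$ doubled.

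\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
\begin{proof}
Let $\gamma:=2/(t+2)$, so that $\bx_{t+1}=\bx_t+\gamma(\bw_{t+1}-\bx_t)$. Smoothness, followed by convexity in the form $\langle\nabla f(\bx_t),\bx^*-\bx_t\rangle\le-\Delta_t$, gives
\begin{align*}
\Delta_{t+1}&\le\Delta_t+\gamma\langle\nabla f(\bx_t),\bw_{t+1}-\bx_t\rangle+\tfrac12\gamma^2LD^2\\
&\le(1-\gamma)\Delta_t+\gamma\langle\nabla f(\bx_t),\bw_{t+1}-\bx^*\rangle+\tfrac12\gamma^2LD^2 .
\end{align*}
Multiply by $\alpha_{1:t+1}=(t+1)(t+2)/2$, substitute $\nabla f(\bx_t)=\hat\bd_t-\Err_t$, and apply Cauchy--Schwarz:
\begin{equation}\label{eq:fw}
\alpha_{1:t+1}\Delta_{t+1}\le\alpha_{1:t}\Delta_t+(t+1)\langle\hat\bd_t,\bw_{t+1}-\bx^*\rangle+(t+1)D\|\Err_t\|+LD^2 .
\end{equation}
The optimality condition for the projection that defines $\bw_{t+1}$ gives
\[
\eta t\langle\hat\bd_t,\bw_{t+1}-\bx^*\rangle\le\langle\bw_t-\bw_{t+1},\bw_{t+1}-\bx^*\rangle
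\le\tfrac12\|\bw_t-\bx^*\|^2-\tfrac12\|\bw_{t+1}-\bx^*\|^2 .
\]
Multiply by $(1+1/t)/\eta$. As $1+1/t$ decreases in $t$, we obtain $(t+1)\langle\hat\bd_t,\bw_{t+1}-\bx^*\rangle\le R_t-R_{t+1}$. Substituting this into \eqref{eq:fw} proves the lemma.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}
\begin{proof}
Smoothness at $\bx^*$ gives $\Phi_1\le G^*D+LD^2/2+D^2/\eta$. Summing Lemma~\ref{lem:descent} over $t<T$,
\[
\frac{T^2}{2}\Delta_T\le\Phi_T\le\frac{D^2}{\eta}+G^*D+TLD^2+D\sum_{t=1}^{T-1}(t+1)\|\Err_t\| .
\]
For $t<T$, Lemma~\ref{lem:error} and Jensen's inequality give
\[
(t+1)\E\|\Err_t\|\le3\tsigma\sqrt{T(1+c_\lambda m)}+4LD\tau_t^{\max}\sqrt{1+c_\lambda}.
\]
Take expectations, use $\sum_{t<T}\tau_t^{\max}\le T\mu_{\max}$ and $1\le\mu_{\max}\sqrt{1+c_\lambda}$, and divide by $T^2/2$. This is the stated bound. If $\eta\ge1/(4LT)$, its first term is at most $8LD^2/T$, and \eqref{eq:target} follows.
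\end{proof}

\end{document}
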